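# Gram–Schmidt Screening without Eigenvalue Conditions for Ultra-High Dimensional Linear Models with Generic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gram–Schmidt forward regression is meant for strongly collinear predictors, yet its screening theory assumes that sparse eigenvalues stay away from zero. We allow arbitrary collinearity and an arbitrary support. We assume instead that the nonzero coefficients are generic, in the sense of having suitably bounded conditional densities, and that the errors are Gaussian with known variance. We propose a polynomial-time procedure that runs randomized, softened Lasso passes on the orthogonalized predictors before taking forward steps. Suppose the coefficient scales lie in an $\ell_q$ ball with $1/2<q<1$. Then, on every design, the in-sample prediction risk averaged over the coefficients is within a factor of order $\{\log (np)\}^{(1-q)^2/(2q-1)}$ of the rate $\{\log (np)/n\}^{1-q/2}$. When $\log n\ll\log p\ll n$, this rate is minimax, whereas forward regression, the orthogonal greedy algorithm and the Lasso can all remain at $(\log p/n)^{1/2}$. In the same regime we find the exact limit of screening with $o(n)$ variables. The variance of a relevant predictor left unexplained by the selected ones, integrated over a unit interval of values of its coefficient, has asymptotic minimax value $2\sigma(2\log p/n)^{1/2}$.

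## 1 Introduction

We study the linear model
$$
y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}
$$
where $\log p$ may be a power of $n$ and the predictors may be arbitrarily collinear. Collinearity is no statistical obstacle to prediction. If $\sum_j|\beta_j|^q$ is bounded for some $0<q\le1$, least squares over that set attains the minimax rate $(\log p/n)^{1-q/2}$ on any normalized design (Raskutti, Wainwright and Yu, 2011). For $q<1$, however, this is a nonconvex problem.

Penalized methods are computable, but they need conditions such as restricted eigenvalues to improve on the slow rate $(\log p/n)^{1/2}$ (Tibshirani, 1996; Bickel, Ritov and Tsybakov, 2009). Zhang, Wainwright and Jordan (2017) proved a lower bound of order $n^{-1/2}$ for local optima of a broad class of coordinate-separable penalties. There is also complexity-theoretic evidence that, for worst-case designs and coefficients, no efficient method returns an accurate sparse fit (Foster, Karloff and Thaler, 2015; Lin, Mirrokni and Woodruff, 2026).

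The theory of greedy procedures rests on similar conditions. This includes forward regression (Wang, 2009) and the orthogonal greedy algorithm, or OGA (Ing and Lai, 2011; Ing, 2020). Chen, Gao, Jiang and Tsay (2025) advocate Gram–Schmidt forward regression (GSFR) for collinear data, because it rescales each candidate by the length of its unexplained part. They prove the slow rate and the sure screening property of Fan and Lv (2008). Both proofs assume that sparse eigenvalues are bounded below, so they do not cover the designs that motivate the method.

We show that the Gram–Schmidt rescaling does overcome arbitrary collinearity for a range of sparsity classes, after two changes. First, the coefficients are taken to be generic. It is enough to multiply each one by an independent random factor close to one, as in smoothed analysis (Spielman and Teng, 2004). Second, the early selections are made at random, with probabilities given by a convex program. Greedy selection fits the response but can leave the relevant predictors themselves unexplained. Convexity prevents this for most values of the coefficients.

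The closest earlier work is of three kinds. Bühlmann, Kalisch and Maathuis (2010) show that continuously distributed coefficients are almost surely partially faithful. Their consistency theorem still assumes lower bounds on nonzero partial correlations. Candès and Plan (2009) treat random supports and signs on incoherent designs, and Chandrasekaran, Meka and Stavropoulos (2025) treat uniformly random supports on nearly arbitrary designs. The latter need no bound on the coefficients, and their error decays as $n^{-1/2}$. Finally, Kelner, Koehler, Meka and Rohatgi (2021, 2024) precondition or rescale the Lasso for designs with graphical or latent factor structure. Here neither the design nor the support is restricted.

There are three contributions.

1. For $1/2<q<1$ and generic coefficients, we attain the minimax prediction rate in polynomial time on every design, up to an explicit power of $\log(np)$. The power is $1/8$ at $q=3/4$. We know of no earlier polynomial-time method that comes within a power of $\log p$ of this rate on every design.
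2. We prove a screening inequality that holds for every design and every realization of the errors.
3. We show that this inequality is asymptotically minimax under Gaussian errors, including its constant.

Section 2 gives a motivating example and the procedure. Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material. The paper contains no numerical study.

## 2 Methodology

Write (1.1) as $Y=f+\varepsilon$, where $f=X\beta$ and $X$ has columns $X_1,\dots,X_p$. We use the inner product $\langle a,b\rangle=n^{-1}a'b$ and its norm $\|\cdot\|$. For $J\subset\{1,\dots,p\}$, let $\sharp(J)$ be its size and $P_J$ the projection onto the span of $\{X_j:j\in J\}$. Define
$$
X_{j;J}^\perp=(I-P_J)X_j,\qquad \Delta_j(J)=\|X_{j;J}^\perp\|^2,\qquad B(J)=\sum_j|\beta_j|\,\Delta_j(J)^{1/2}.
$$
For a standardized predictor, $\Delta_j(J)$ is one minus the coefficient of determination of $X_j$ on the predictors in $J$. Throughout,
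$$
\ell=\log(pn^2),\qquad \psi=(2\ell/n)^{1/2}.
$$

### 2.1 Gram–Schmidt Forward Regression

Given a current set $J$ and a response $Z$, GSFR adds the index that maximizes $|\hat\mu_{J,j}|$, where
$$
\hat\mu_{J,j}=\langle Z,X_{j;J}^\perp\rangle/\|X_{j;J}^\perp\|,\qquad 0/0=0 .
$$
OGA has $\|X_j\|$ in the denominator instead.

Suppose GSFR starts from a set $J$ chosen independently of the noise. Lemma 4 shows that its risk is at most of order
$$
\sigma^2\sharp(J)/n+\sigma\psi B(J)+\sigma^2\psi^2. \tag{2.1}
$$
The rescaling is what puts $B(J)$, rather than $\|\beta\|_1$, in this bound. We therefore want a small starting set that nearly spans each relevant predictor.

### 2.2 A Motivating Example Where GSFR, OGA and the Lasso Are Slow

**Example 1.** Let $\sigma=1$, $d=\lfloor\log p\rfloor$, $a=(d/n)^{1/2}$ and $\delta=(a/20)^{1/2}$. Let $e_1,\dots,e_n$ be orthonormal. The relevant predictors are
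$$
X_1=e_1,\qquad X_2=(1-\delta^2)^{1/2}e_2+\delta e_3 .
$$
The *planar* predictors are $\cos(\pi i/n)e_1+\sin(\pi i/n)e_2$ for $0\le i<n$, of which the first is $X_1$. Form $\lfloor(n-3)/d\rfloor$ disjoint blocks of $d$ vectors from $e_4,\dots,e_n$. For each block, include all $2^d$ predictors $d^{-1/2}\sum\pm e_t$. Any remaining columns are zero.

**Proposition 1.** *Suppose that $\log n=o(\log p)$, $\log p=o(n)$, and the errors are standard normal. In Example 1, with probability tending to one, the following holds for all $(\beta_1,\beta_2)\in[1,2]^2$. Every fit $\hat f$ on the GSFR path, the OGA path or the Lasso path satisfies $\|\hat f-f\|^2\ge a/80$.*

Generic coefficients alone thus do not help these methods, whatever stopping rule or penalty level is used. GSFR picks the planar predictor that points at the response, and after that $X_2$ looks like noise.

### 2.3 Softened Lasso Passes

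The idea comes from the Lasso residual $U$, which satisfies $|\langle U,X_j\rangle|\le\lambda$. Its Jacobian is $I-P_J$ almost everywhere, where $J$ is the active set (Tibshirani and Taylor, 2012). So $\Delta_j(J)$ is the derivative in $\beta_j$ of a bounded function, and it must be small for most $\beta_j$.

We would like to orthogonalize and repeat. But $J$ may reveal $\beta_j$ very precisely, and then $\beta_j$ is no longer generic given $J$. We limit what is revealed by softening the penalty, in the spirit of entropy penalization (Koltchinskii, 2009), and selecting at random. Randomization plays a similar role in adaptive data analysis (Dwork et al., 2015).

A *pass* takes a set $J$, a response $Z$ and numbers $\lambda,\theta>0$. Let $\{u_i\}$ list the unit vectors $\pm X_{j;J}^\perp/\|X_{j;J}^\perp\|$, with both signs, over all $j$ with $X_{j;J}^\perp\ne0$. Compute
$$
\hat\alpha=\arg\min_{\alpha\ge0}\ \frac12\Big\|(I-P_J)Z-\sum_i\alpha_iu_i\Big\|^2+\sum_ih(\alpha_i), \tag{2.2}
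$$
where
$$
h(\alpha)=\int_0^\alpha\big\{\lambda+\theta\log(1-e^{-x/\theta})\big\}\,dx .
$$
Draw each $i$ independently with probability
$$
w_i=1-e^{-\hat\alpha_i/\theta}.
$$
Append the corresponding predictors to $J$ in index order, skipping any that already lie in the current span. Call the result $J^+$. As $\theta\to0$, the penalty in (2.2) becomes the Lasso penalty.

### 2.4 Implementation

The inputs are $\sigma$, an exponent $q\in(1/2,1)$ and a number of passes $S$.

1. **Levels.** Put $\rho=(8\ell)^{1/(2q-1)}$ and, for $0\le r\le S$,
$$
\lambda_r=4\sigma\psi\,\rho^{\,1-q+S-r},\qquad \theta_r=\frac{\lambda_r}{4\ell},\qquad \tau_r=\frac{\lambda_r}{2\psi}.
$$
Define $\tau_{S+1}$ by $\sum_{r=1}^{S+1}\tau_r^{-2}=\sigma^{-2}$. Since $\tau_S\ge2\sigma$ and $\rho\ge2$, we have $\tau_{S+1}^2\le2\sigma^2$.
2. **Splitting the response.** Draw independent $\zeta_r\sim N(0,\tau_r^2I_n)$ for $1\le r\le S+1$. Set $\bar\zeta=\sigma^2\sum_r\zeta_r/\tau_r^2$ and $Y^{(r)}=Y+\zeta_r-\bar\zeta$. This is Gaussian data thinning (Neufeld et al., 2024).
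3. **Passes.** Set $J_0=\emptyset$. For $r=1,\dots,S$, obtain $J_r$ from a pass with inputs $(J_{r-1},Y^{(r)},\lambda_r,\theta_r)$.
4. **Forward steps.** Run GSFR from $J_S$ with response $Y^{(S+1)}$. Stop as soon as $\max_j|\hat\mu_{J,j}|\le4\sigma\psi$.
5. **Output.** Return the final set $\hat J$ and the fit $\hat f=X\hat\beta=P_{\hat J}Y^{(S+1)}$, with $\hat\beta$ supported on $\hat J$.

The work consists of at most $n$ Gram–Schmidt updates and $S$ convex programs in at most $2p$ variables. By (A.1) below, the probabilities $w_i$ depend only on the residual of (2.2). An objective value within $\epsilon$ of the optimum determines that residual to within $(2\epsilon)^{1/2}$. The probabilities can therefore be computed in time polynomial in $n$, $p$ and the number of digits. We analyze the procedure in exact arithmetic.

## 3 Theoretical Properties

**Assumption 1.** The design is fixed, $\|X_j\|\le1$ for all $j$, $n\ge2$ and $p\ge3$.

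**Assumption 2.** The error $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $\beta$, and $\sigma>0$ is known.

**Assumption 3 (generic coefficients).** There are scales $s_j\ge0$ and a constant $A$ with the following property. If $s_j=0$, then $\beta_j=0$. Otherwise $\beta_j$ has, given the other coefficients $\beta_{-j}$, a density $g_j$ satisfying
$$
|b|\,g_j(b\mid\beta_{-j})\le A\exp\{-b^2/(2s_j^2)\}.
$$

**Assumption 4 (weak sparsity).** $\sum_js_j^q\le R$.

**Assumption 5.** $\log n=o(\log p)$ and $\log p=o(n)$.

Assumption 1 is only a normalization. For Assumptions 3 and 4, take any $\beta^0$ with $\sum_j|\beta_j^0|^q\le R$, and multiply its entries by independent uniform variables on $[1-\eta,1]$. Then both hold with $s_j=|\beta_j^0|$ and $A=e^{1/2}/\eta$. Independent $N(0,s_j^2/2)$ coefficients qualify with $A=1$. Assumption 5 is used only in asymptotic statements.

The first theorem gives the convergence rate. Expectations are over $\beta$, $\varepsilon$ and the randomization of the procedure.

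**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) Let $1/2<q<1$, and let $1\le S\le n$ be such that $\lambda_0\ge\max_js_j$. Put*
$$
r_n=AR\,(\sigma\psi)^{2-q}\,(8\ell)^{(1-q)^2/(2q-1)}.
$$
*Then*
$$
E\|\hat f-f\|^2\le336\,r_n+52\,\sigma^2\psi^2,\qquad E\,\sharp(\hat J)\le50\,nr_n/\sigma^2+5 .
$$

*(b) Let $q=1/2$ and $\psi\le1$. Run the procedure with $S=1$ and $\lambda_1=4\sigma\psi^{2/3}$, defining $\theta_1,\tau_1,\tau_2$ as in Step 1. Then*
$$
E\|\hat f-f\|^2\le A\big(24\,\sigma R^2+240\,\sigma^{3/2}R\big)\psi^{4/3}+52\,\sigma^2\psi^2 .
$$

**Remark 1.** The procedure does not use $A$, $R$ or the individual scales. If $\max_js_j/\sigma$ is polynomial in $n$, then $O(\log n)$ passes suffice. By Markov's inequality, the risk given $\beta$ is at most $1/\epsilon$ times the stated bound, outside a set of coefficient vectors of probability $\epsilon$. In Example 1 with uniform coefficients, part (b) gives $O\{(\log p/n)^{2/3}\}$. The three methods of Proposition 1 cannot do better than $(\log p/n)^{1/2}$.

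The bound carries over to new observations, which is the criterion used by Chen et al. (2025).

**Corollary 1.** *In the setting of Theorem 1(a), let Assumption 5 hold and let $A,R,q,\sigma$ be fixed. Replace Assumption 1 by the condition that the rows of $X$ are i.i.d. $N(0,\Sigma)$, independent of $(\beta,\varepsilon)$. Here $\Sigma$ is any covariance matrix with diagonal entries at most $1/2$. If $r_n\log p\to0$, then*
$$
(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)=O_p(r_n).
$$

The next theorem shows that generic coefficients do not lower the minimax rate.

**Theorem 2.** *Let Assumptions 2 and 5 hold, and fix $\sigma$, $R>0$ and $q\in(0,1)$. For large $n$ there is a design satisfying Assumption 1 with the following property. For every estimator $\tilde f$, some law of $\beta$ satisfies Assumptions 3 and 4 with $A=4$ and*
$$
E\|\tilde f-f\|^2\ge cR(\sigma\psi)^{2-q},
$$
*where $c>0$ is an absolute constant.*

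**Remark 2.** Theorem 1(a) is thus minimax up to a constant times $\ell^{(1-q)^2/(2q-1)}$. The exponent is $1/3$ at $q=2/3$, $1/8$ at $q=3/4$ and $1/80$ at $q=9/10$. When $\log p$ is a power of $n$, so is this factor.

We now turn to screening. Under arbitrary collinearity a relevant predictor may have many near copies, and no method can be sure to select that particular column. One can still ask that the selected predictors explain it, that is, that $\Delta_j(\hat J)$ be small.

**Theorem 3.** *Let Assumption 1 hold, and let $\hat J$ be the output of one pass with inputs $(\emptyset,Y,\lambda,\theta)$. For every $j$ and all fixed values of $\beta_{-j}$ and $\varepsilon$,*
$$
\int_{-\infty}^\infty E\,\Delta_j(\hat J)\,d\beta_j\le2\lambda . \tag{3.1}
$$
*Suppose in addition that Assumption 2 holds, $0<\eta\le1$, $\lambda=(1+\eta)\sigma\psi$ and $\theta=\eta\sigma\psi/(2\ell)$. Then, for every fixed $\beta$,*
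$$
E\,\sharp(\hat J)\le\frac{8n\psi\|\beta\|_1}{\eta^2\sigma}+1 .
$$

**Remark 3.** On an orthonormal design, the Lasso misses $X_j$ on an interval of values of $\beta_j$ of length $2\lambda$. By (3.1), collinearity can move this loss or spread it out, but cannot increase it.

Sure screening in the usual sense follows from a condition on the relevant predictors alone. Suppose that $\Delta_j(J)\ge\delta_j$ for all $J\not\ni j$ with $\sharp(J)\le m$, and that $\beta_j$ has a conditional density bounded by $G$. Markov's inequality then gives
$$
P\{j\notin\hat J,\ \sharp(\hat J)\le m\}\le2\lambda G/\delta_j .
$$

To state the optimality of (3.1), fix $\sigma$ and $M\ge4$. Call a possibly randomized procedure *$m$-selective* if $E\,\sharp(\hat J)\le m$ whenever $\|\beta\|_1\le M$. For $0<\gamma\le1$, let
$$
\mathcal R_n(\gamma)=\sup_X\ \inf_{\hat J}\ \max_j\ \sup_{\|\beta_{-j}\|_1\le M-2}\Big\{\int_1^2E\,\Delta_j(\hat J)^\gamma\,d\beta_j\Big\}^{1/\gamma}.
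$$
The first supremum is over designs satisfying Assumption 1. The infimum is over $m_n$-selective procedures, with no limit on computation.

**Theorem 4.** *Let Assumptions 2 and 5 hold, with $(n\log p)^{1/2}=o(m_n)$ and $m_n=o(n)$. Then*
$$
\mathcal R_n(1)=\{1+o(1)\}\,2\sigma(2\log p/n)^{1/2}.
$$
*If also $n\log^2n=o(\log^3p)$, the same holds for $\mathcal R_n(\gamma)$ with any fixed $\gamma\in(0,1]$. In both cases the pass of Theorem 3 attains the limit.*

**Remark 4.** The second statement shows that the loss is not caused only by rare coefficient values. On the design constructed in the proof, every selective procedure incurs it with probability tending to one, at every $\beta_j\in[1,2]$. Taking $\gamma=1/2$, a coefficient of order one can be forced to contribute order $\psi^{1/2}$ to $B(\hat J)$. Arguments based on (2.1) therefore stop at the rate $\psi^{3/2}$ in this regime, which corresponds to $q=1/2$.

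## 4 Conclusion

For generic coefficients, screening needs no eigenvalue condition, and one randomized convex pass is asymptotically minimax for it. Alternating such passes with Gram–Schmidt rescaling, and ending with forward steps, gives the minimax prediction rate over $\ell_q$ balls up to a power of $\log(np)$ when $q>1/2$.

We do not obtain the minimax rate for $q\le1/2$. In particular, we do not reach the rate $k\log p/n$ for $k$-sparse coefficients. We also do not know whether the logarithmic factor in Theorem 1(a) is necessary. Unknown variance, non-Gaussian errors and a data-driven choice of $q$ remain to be treated.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Supporting lemmas

Consider one pass. We have $h''>0$, $h'(0+)=-\infty$ and $h'(\infty)=\lambda>0$. So (2.2) has a unique solution, all its coordinates are positive, and $0<w_i<1$. Write $U=(I-P_J)Z-\sum_i\hat\alpha_iu_i$. The stationarity conditions and the definition of $h$ give
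$$
\langle U,u_i\rangle=h'(\hat\alpha_i)=\lambda+\theta\log w_i,\qquad h''(\hat\alpha_i)=\frac{1-w_i}{w_i}. \tag{A.1}
$$
Since both signs are listed, $|\langle U,u_i\rangle|<\lambda$. The Hessian of (2.2) is positive definite, so $\hat\alpha$ is a smooth function of $Z$ by the implicit function theorem.

**Lemma 1.** *Fix $J$, $j$ and $Z_0$, and run a pass on $Z=Z_0+bX_j$. Put $x=X_{j;J}^\perp$ and $F(b)=\langle U,x\rangle$, and let a dot denote differentiation in $b$. Then*
$$
|F|\le\lambda\|x\|,\qquad E\,\Delta_j(J^+)\le\dot F\le\|x\|^2,\qquad \sum_i\frac{\dot w_i^2}{w_i(1-w_i)}\le\frac{\dot F}{\theta^2}.
$$

*Proof.* The first bound holds because $x$ is zero or a multiple of some $u_i$.

Write $\dot\alpha_i$ for the derivative of $\hat\alpha_i$. Differentiating the definition of $U$ and (A.1) gives
$$
x=\dot U+\sum_i\dot\alpha_iu_i,\qquad \langle\dot U,u_i\rangle=\frac{1-w_i}{w_i}\dot\alpha_i .
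$$
Hence
$$
\dot F=\langle\dot U,x\rangle=\|\dot U\|^2+\sum_i\frac{1-w_i}{w_i}\dot\alpha_i^2. \tag{A.2}
$$
In particular $\|\dot U\|^2\le\dot F\le\|\dot U\|\|x\|$, so $\dot F\le\|x\|^2$.

Let $\omega_i$ be the indicator that $i$ is drawn. Form the Horvitz–Thompson (1952) sum $\hat x=\sum_i\omega_i\dot\alpha_iu_i/w_i$. Both $\hat x$ and $X_j-x$ lie in the span of the predictors in $J^+$, so $\Delta_j(J^+)\le\|x-\hat x\|^2$. The vector $x-\hat x$ has mean $\dot U$. By independence, its total variance is the sum in (A.2). Thus $E\|x-\hat x\|^2=\dot F$.

Finally, $\dot w_i=(1-w_i)\dot\alpha_i/\theta$. The left side of the last claim is therefore $\theta^{-2}$ times the sum in (A.2). ∎

**Lemma 2.** *Fix $J$ and $\beta$. Run a pass on $Z=X\beta+\xi$, where $\xi\sim N(0,\tau^2I_n)$ and $\lambda=\tau\psi+2\ell\theta$. Then*
$$
E\,\sharp(J^+\setminus J)\le\frac{2\lambda B(J)}{\ell\theta^2}+\frac2n .
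$$

*Proof.* The event $\max_i|\langle\xi,u_i\rangle|\le\tau\psi$ fails with probability at most $pe^{-\ell}=n^{-2}$. A pass adds at most $n$ predictors, so failure contributes at most $1/n$.

Now work on this event. Let $f_0=(I-P_J)X\beta$, which is a combination of the $u_i$ with coefficients of $\ell_1$ norm $B(J)$. Let $f_1=\sum_i\hat\alpha_iu_i$. Then
$$
0\le\|f_1-f_0\|^2=\langle\xi-U,f_1-f_0\rangle\le\sum_i\hat\alpha_i\{\tau\psi-\langle U,u_i\rangle\}+2\lambda B(J).
$$
By (A.1), this reads
$$
\theta\sum_i\hat\alpha_i\{\ell+\log(e^\ell w_i)\}\le2\lambda B(J).
$$
We always have $\hat\alpha_i\ge\theta w_i$. If $e^\ell w_i<1$, then also $\hat\alpha_i\le2\theta w_i$, and the inequality $x\log x\ge-1/e$ gives $\hat\alpha_i\log(e^\ell w_i)\ge-\theta e^{-\ell}$. There are at most $2p$ indices, so
$$
\ell\theta^2\sum_iw_i\le2\lambda B(J)+2\theta^2n^{-2}.
$$
The expected number of draws is $\sum_iw_i$, and $\ell\ge2$. The lemma follows. ∎

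In Step 2 of the procedure, $\bar\zeta\sim N(0,\sigma^2I_n)$ is uncorrelated with every $\zeta_r-\bar\zeta$, and hence independent of them jointly. Replacing $\bar\zeta$ by $\varepsilon$ in $\zeta_r=\bar\zeta+(\zeta_r-\bar\zeta)$ preserves the joint law. Thus $Y^{(r)}=f+\xi_r$, where the $\xi_r\sim N(0,\tau_r^2I_n)$ are independent of one another and of $\beta$.

The next lemma is the main step. It tracks the Fisher information that the selections carry about one coefficient, using the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 3.** *Under Assumptions 1–4, for any $\lambda_1>0$,*
$$
EB(J_0)\le3A\sum_js_j,\qquad EB(J_1)\le3A\lambda_1^{1/2}\sum_js_j^{1/2}.
$$
*In the setting of Theorem 1(a), $EB(J_r)\le3AR\lambda_r^{1-q}$ for $0\le r\le S$.*

*Proof.* Fix $j$ with $s=s_j>0$, and condition on $\beta_{-j}$ and all the $\xi_r$. Let $E_*$ denote expectation when $\beta_j$ is replaced by $b\sim N(0,s^2)$, with density $\varphi$, and the passes are then run. Put $d_r=E_*\Delta_j(J_r)\le1$. By Assumption 3 and Jensen's inequality,
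$$
E\big\{|\beta_j|\Delta_j(J_r)^{1/2}\mid\beta_{-j},\xi\big\}\le(2\pi)^{1/2}As\,d_r^{1/2}. \tag{A.3}
$$

Let $H_r$ record all draws in the first $r$ passes. It takes finitely many values and determines $J_r$. The joint density $L_r(b,H_r)$ is positive, smooth in $b$, and at most $\varphi(b)$. Put
$$
T_r=\partial_b\log L_r,\qquad v_r=E_*T_r^2,
$$
so that $v_0=s^{-2}$. Let $F_r(b,H_{r-1})$ be the function of Lemma 1 for pass $r$, and put $c_r=E_*\dot F_r$. Lemma 1 gives
$$
d_r\le c_r\le1. \tag{A.4}
$$

Suppose that $v_{r-1}<\infty$. Integrate by parts in $b$, for each value of $H_{r-1}$. The boundary terms vanish because $F_r$ is bounded and $L_{r-1}\le\varphi$. By the Cauchy–Schwarz inequality and Lemma 1,
$$
c_r=-E_*(F_rT_{r-1})\le\lambda_r(d_{r-1}v_{r-1})^{1/2}. \tag{A.5}
$$
Next,
$$
T_r-T_{r-1}=\sum_i\frac{(\omega_i-w_i)\dot w_i}{w_i(1-w_i)} .
$$
Given $(b,H_{r-1})$, this has mean zero and, by Lemma 1, variance at most $\dot F_r/\theta_r^2$. Therefore
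$$
v_r\le v_{r-1}+c_r/\theta_r^2<\infty. \tag{A.6}
$$
By induction, (A.5) and (A.6) hold for all $r\ge1$.

We have $d_0\le1$ and $d_1\le c_1\le\lambda_1/s$. With (A.3), these give the first two claims.

For the last claim put $z_r=s/\lambda_r$, so that $z_r=\rho z_{r-1}$. We show by induction that
$$
c_r\le2^{1/2}z_r^{2q-2},\qquad 1\le r\le S. \tag{A.7}
$$
If $z_r\le1$, this follows from (A.4). If $r=1$ and $z_1>1$, it follows from $c_1\le z_1^{-1}$ and $q>1/2$.

Now let $r\ge2$ and $z_r>1$. Since $\theta_t=\lambda_t/(4\ell)$ and $\rho^{2q}\ge2$, inequality (A.6) and the induction hypothesis give
$$
s^2v_{r-1}\le1+16\ell^2\sum_{t=1}^{r-1}z_t^2c_t\le1+32\sqrt2\,\ell^2z_{r-1}^{2q}.
$$
Insert this into (A.5). Use $d_{r-1}\le1$ against the first term and $d_{r-1}\le2^{1/2}z_{r-1}^{2q-2}$ against the second. As $\rho^{4q-2}=64\ell^2$, we obtain
$$
c_r^2\le z_r^{-2}\big(1+64\ell^2z_{r-1}^{4q-2}\big)=z_r^{-2}\big(1+z_r^{4q-2}\big)\le2z_r^{4q-4}.
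$$
This proves (A.7).

For $r\ge1$, the right side of (A.3) is now at most $(2\pi)^{1/2}2^{1/4}As^q\lambda_r^{1-q}\le3As^q\lambda_r^{1-q}$. The same bound holds for $r=0$, because $s\le\lambda_0$. Summing over $j$ completes the proof. ∎

The last lemma adapts the greedy argument of Barron, Cohen, Dahmen and DeVore (2008).

**Lemma 4.** *Fix $J$ and $\beta$, and let $Z=f+\xi$ with $\xi\sim N(0,\tau^2I_n)$ and $\tau^2\le2\sigma^2$. Run GSFR from $J$ until all scores are at most $t=4\sigma\psi$ in absolute value. Let $K$ be the number of steps and $\hat f$ the fit. Then*
$$
EK\le\frac{6B(J)}t+3,\qquad E\|\hat f-f\|^2\le\frac{2\sigma^2\sharp(J)}n+10tB(J)+3t^2+\frac{14\sigma^2}n .
$$

*Proof.* Write $B=B(J)$. For an index set $N$, let $\Pi_N$ be the projection onto the span of $(I-P_J)f$ and $\{X_{i;J}^\perp:i\in N\}$. Let $\Omega$ be the event that
$$
\|\Pi_N\xi\|^2\le t^2\{\sharp(N)+1\}/4\quad\text{for all }N .
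$$
Since $P(\chi_k^2>4\ell k)\le2^{k/2}e^{-\ell k}$, we have
$$
P(\Omega^c)\le\sum_{k\ge1}p^{k-1}2^{k/2}e^{-\ell k}\le n^{-2}.
$$

After $m$ steps, let $N_m$ be the set of added indices, $\hat f_m$ the fit, $U_m=Z-\hat f_m$ the residual and $\mu_m$ the largest absolute score. Put $\xi_0=(I-P_J)\xi$ and $a_m=\|U_m\|^2-\|\xi_0\|^2$. We have $\langle U_m,f\rangle\le B\mu_m$, so
$$
\|U_m\|^2\le B\mu_m+\langle U_m,\xi_0\rangle\le B\mu_m+\tfrac12\|U_m\|^2+\tfrac12\|\xi_0\|^2 .
$$
Each step also lowers $\|U_m\|^2$ by $\mu_m^2$. Hence
$$
a_m\le2B\mu_m,\qquad a_{m+1}=a_m-\mu_m^2. \tag{A.8}
$$
While $a_{m+1}>0$, these give $1/a_{m+1}\ge1/a_m+1/(4B^2)$. Thus $a_m\le4B^2/m$ for $1\le m\le K$.

The vector $W=(I-P_J)(\hat f-f)$ lies in the range of $\Pi=\Pi_{N_K}$, and $U_K=\xi_0-W$. So $a_K=\|W\|^2-2\langle W,\Pi\xi\rangle$. Together with (A.8) and $\mu_K\le t$, this yields
$$
a_K\ge-\|\Pi\xi\|^2,\qquad \|W\|^2\le2a_K+4\|\Pi\xi\|^2\le4Bt+4\|\Pi\xi\|^2. \tag{A.9}
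$$

Let $m_0=\max(1,\lceil2B/t\rceil)$. On $\Omega$, if $K>m_0$, then
$$
(K-m_0)t^2\le a_{m_0}-a_K\le2Bt+t^2(K+1)/4 .
$$
So $K\le6B/t+2$ on $\Omega$, and (A.9) gives $\|W\|^2\le10Bt+3t^2$ there.

Off $\Omega$ we use $K\le n$ and $\|W\|^2\le4Bt+4\|\xi\|^2$. By the Cauchy–Schwarz inequality, $4E(\|\xi\|^2;\Omega^c)\le14\sigma^2/n$. Finally,
$$
\|\hat f-f\|^2=\|P_J\xi\|^2+\|W\|^2,\qquad E\|P_J\xi\|^2\le2\sigma^2\sharp(J)/n .
$$
Adding these contributions proves the lemma. ∎

### A.2 Proof

(a) The noise $\xi_r$ is independent of $(\beta,J_{r-1})$, and $\lambda_r=\tau_r\psi+2\ell\theta_r$. Lemma 2 therefore applies conditionally to each pass. Combine it with Lemma 3, $S\le n$ and $\rho^q\ge2$:
$$
E\,\sharp(J_S)\le\sum_{r=1}^S\frac{32\ell\,EB(J_{r-1})}{\lambda_r}+2\le192\,\ell AR\rho^{1-q}\lambda_S^{-q}+2 .
$$
Now $\lambda_S=4\sigma\psi\rho^{1-q}$, $\ell=n\psi^2/2$ and $r_n=AR(\sigma\psi)^{2-q}\rho^{(1-q)^2}$. Using $q>1/2$, we get
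$$
E\,\sharp(J_S)\le48\,nr_n/\sigma^2+2,\qquad EB(J_S)\le3AR\lambda_S^{1-q}\le6r_n/(\sigma\psi).
$$
Apply Lemma 4 conditionally on $(\beta,J_S)$. It gives
$$
E\|\hat f-f\|^2\le96r_n+240r_n+48\sigma^2\psi^2+18\sigma^2/n,\qquad EK\le9r_n/(\sigma\psi)^2+3 .
$$
Both claims follow because $n\psi^2\ge2\log12>4.5$.

(b) Here $\tau_1\ge2\sigma$, so $\tau_2^2\le2\sigma^2$. Also $\sum_js_j\le R^2$. Lemmas 2 and 3 give
$$
E\,\sharp(J_1)\le96\,\ell AR^2/\lambda_1+2,\qquad EB(J_1)\le3AR\lambda_1^{1/2}.
$$
Substituting these into Lemma 4 gives the result. ∎

## B Proof of Theorem 2

Let $d=\lfloor\log p\rfloor$, $a=\sigma(d/n)^{1/2}$ and $k=\lfloor R/a^q\rfloor$. For large $n$ we have $k\ge1$, $kd\le n$ and $k2^d\le p$. Take $k$ disjoint blocks of $d$ observations. For each block, include the $2^d$ columns with entries $\pm(n/d)^{1/2}$ on that block and zero elsewhere. Set the remaining columns to zero.

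Choose one column from each block. Give the column chosen in block $i$ the coefficient $aV_i$, where the $V_i$ are independent and uniform on $[1/2,1]$. For every choice, this law satisfies Assumptions 3 and 4 with $A=4$ and $s_j=a$ on the chosen columns.

Now make the choices uniformly at random, and reveal the $V_i$ to the estimator. In block $i$, the observations are $\pm\sigma V_i+\varepsilon_t$ with independent uniform signs. Since $V_i\in[1/2,1]$, the Bayes risk for each of these $kd$ means is at least $c_0\sigma^2$, for an absolute constant $c_0>0$. Some choice of columns therefore has risk at least
$$
c_0\sigma^2kd/n=c_0ka^2\ge c_0Ra^{2-q}/2 .
$$
By Assumption 5, $a\ge\sigma\psi/2$ for large $n$. ∎

## C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Lemma 1 with $J=\emptyset$, the integrand in (3.1) is at most $\dot F$, and $|F|\le\lambda$. This gives (3.1). The size bound is Lemma 2 with $\tau=\sigma$, using $B(\emptyset)\le\|\beta\|_1$ and $\lambda\le2\sigma\psi$. ∎

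We will use three standard facts (Davidson and Szarek, 2001):

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- An $n\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt m$.
- For $m\le n$, its smallest singular value is below $\sqrt n-\sqrt m-t$ with probability at most $e^{-t^2/2}$.

**Proof of Theorem 4.** Put $\lambda_*=\sigma(2\log p/n)^{1/2}$, so that $\sigma\psi/\lambda_*\to1$.

*Upper bound.* Let $\eta\to0$ slowly enough that the pass of Theorem 3 is $m_n$-selective. Jensen's inequality and (3.1) give $\mathcal R_n(\gamma)\le\{2+o(1)\}\lambda_*$.

*A design for the lower bound.* Fix $\epsilon\in(0,1/4)$. Let $L=L_n\ge1$ satisfy $L\log n=o(\log p)$, and let $b_1,\dots,b_L\in[1,2]$. These are chosen at the end. Put $D=\lfloor(p/2)^{1/L}\rfloor$, so that
$$
\log D\sim(\log p)/L,\qquad \log D/\log n\to\infty .
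$$
Draw independent vectors $G_{l,a}\sim N(0,I_n)$ for $l\le L$ and $a\le D$. For each $z\in\{1,\dots,D\}^L$, include the two columns
$$
X_z=\Big(\frac{1-\epsilon}L\Big)^{1/2}\sum_lG_{l,z_l},\qquad \tilde X_z=-\frac12\Big(\frac{1-\epsilon}L\Big)^{1/2}\sum_lb_lG_{l,z_l}.
$$
Set the remaining columns to zero. Let $\bar m=(nm_n)^{1/2}$, which is $o(n)$. With probability tending to one, the following two properties hold.

(i) All columns have norm at most one, and every $\|G_{l,a}\|^2$ lies in $[1-\epsilon,1+\epsilon]$.

(ii) For each $l$ and each subspace $V$ of dimension at most $\bar m+1$, fewer than $n$ indices $a$ satisfy $\|P_VG_{l,a}\|^2>\epsilon$. Here $P_V$ is the projection onto $V$.

Property (i) follows from chi-squared tail bounds and $\log p=o(n)$, since the entries of each column are i.i.d. normal with variance at most $1-\epsilon$.

For (ii), arrange any $n$ of the vectors in a square matrix $G$. The supremum over $V$ of the Frobenius norm of $P_VG$ is a 1-Lipschitz function of $G$. Its mean is at most $2\{n(\bar m+1)\}^{1/2}=o(n)$. For large $n$, it therefore exceeds $\epsilon^{1/2}n$ with probability at most $e^{-\epsilon n^2/8}$. There are at most $p^n=e^{o(n^2)}$ such matrices, which proves (ii).

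Fix a design with both properties.

*One component is hidden.* Let $z$ be uniform. Give $X_z$ the coefficient $b\in[1,2]$ and $\tilde X_z$ the coefficient 2. Then
$$
Y=\Big(\frac{1-\epsilon}L\Big)^{1/2}\sum_l(b-b_l)G_{l,z_l}+\varepsilon .
$$
Suppose that $|b-b_l|\le(1-\epsilon)\lambda_*$ for some $l$, and condition on all coordinates of $z$ except $z_l$. Let $Q_a$ be the law of $Y$ when $z_l=a$, and let $Q_0$ be its law with the $l$th term removed.

Under $Q_a$, the variable $\log(dQ_a/dQ_0)$ is $N(\kappa_a/2,\kappa_a)$. By (i), for large $n$,
$$
\kappa_a\le\frac{n(b-b_l)^2}{L\sigma^2}\le\frac{2(1-\epsilon)^2\log p}L\le2(1-\epsilon)\log D .
$$
Chebyshev's inequality gives
$$
Q_a\big(dQ_a/dQ_0>D^{1-\epsilon/2}\big)\le8/(\epsilon^2\log D).
$$

Take any $m_n$-selective procedure. Let $V$ be the span of the selected columns and the vector $\sum_{k\ne l}G_{k,z_k}$. Put $\mathcal A=\{a:\|P_VG_{l,a}\|^2>\epsilon\}$ if $\sharp(\hat J)\le\bar m$, and $\mathcal A=\emptyset$ otherwise. By (ii), $\sharp(\mathcal A)<n$ always. Hence
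$$
\frac1D\sum_aQ_a(a\in\mathcal A)\le\frac8{\epsilon^2\log D}+D^{-\epsilon/2}\sum_aQ_0(a\in\mathcal A)\le\frac8{\epsilon^2\log D}+nD^{-\epsilon/2}\to0 .
$$
Also, $P\{\sharp(\hat J)>\bar m\}\le(m_n/n)^{1/2}\to0$. So, with probability tending to one,
$$
\|(I-P_{\hat J})X_z\|^2\ge\frac{1-\epsilon}L\|(I-P_V)G_{l,z_l}\|^2\ge\frac{(1-\epsilon)(1-2\epsilon)}L. \tag{C.1}
$$
The convergence is uniform over procedures and over all $b$ within $(1-\epsilon)\lambda_*$ of some $b_l$.

*Conclusion.* For the first statement take $L=1$ and $b_1=3/2$. Then (C.1) holds on an interval of length $2(1-\epsilon)\lambda_*$.

For the second take $L=\lceil\{2(1-\epsilon)\lambda_*\}^{-1}\rceil$, which is allowed because $n\log^2n=o(\log^3p)$. Let the $b_l$ be the midpoints of $L$ equal subintervals of $[1,2]$. Then (C.1) holds for every $b\in[1,2]$, and $1/L\sim2(1-\epsilon)\lambda_*$.

The maximum over $z$ is at least the average over $z$. In both cases, therefore,
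$$
\mathcal R_n(\gamma)\ge\{1-o(1)\}(1-\epsilon)^2(1-2\epsilon)\,2\lambda_* .
$$
Letting $\epsilon\to0$ completes the proof. ∎

## D Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** We use coordinates in the basis $e_1,\dots,e_n$ and take $n$ large. With probability tending to one:

- the first three noise coordinates are at most $\delta/10$ in absolute value;
- every block contains a predictor whose inner product with $\varepsilon$ is at least $a/2$.

The second event follows from Gaussian concentration. The largest inner product in a block has mean $(2/\pi)^{1/2}a$, it falls below $a/2$ with probability at most $e^{-0.04d}$, and $d/\log n\to\infty$. We work on both events. The span of $e_1,e_2,e_3$ and the blocks are mutually orthogonal, so scores and fits can be computed in each part separately.

*GSFR and OGA.* The first two coordinates $Y_1,Y_2$ of the response lie in $[0.9,2.1]$. The best planar score is at least $(Y_1^2+Y_2^2)^{1/2}\cos\{\pi/(2n)\}>Y_2+0.1$. The score of $X_2$ is at most $Y_2+2.1\delta^2$. So the first predictor chosen outside the blocks is the planar one nearest in angle to $(Y_1,Y_2)$.

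After that choice, the planar part of the residual has norm at most $5/n$, and the unexplained part of $X_2$ has norm at least $1/3$. Every score outside the blocks is then at most $3(5/n+2.1\delta^2)<a/2$. An untouched block offers a score of at least $a/2$. Hence $X_2$ cannot enter until every block has been used.

Before $X_2$ enters, the fit has third coordinate zero, and the error is at least $\delta^2=a/20$. Afterwards, each block contributes at least $a^2/4$ to the error, for a total of at least $1/5$.

*The Lasso.* Consider the criterion $\frac12\|Y-Xb\|^2+\lambda\|b\|_1$, with solution $\hat\beta$ and residual $U$. If $\lambda\le a/4$, the condition $|\langle U,X_j\rangle|\le\lambda$ forces the fit in each block to have norm at least $a/4$. The error is then at least $1/20$.

Now let $\lambda>a/4$, and suppose that $\|\hat f-f\|<\delta/2$. Only $X_2$ has a third coordinate, so $|\hat\beta_2-\beta_2|<1/2$ and $\hat\beta_2>0$. Thus $\langle U,X_2\rangle=\lambda$. Since $|U_3|\le0.6\delta$ and $\delta^2<\lambda/5$, we get $U_2\ge0.88\lambda$. The planar constraints show that $(U_1,U_2)$ has length at most $\lambda/\cos\{\pi/(2n)\}$. So this vector lies within $30^\circ$ of $e_2$.

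Let $v$ be the part of the fit carried by the planar predictors. Then $v_1\ge0.8$ and $|v_2|\le0.6$, so $v$ lies within $37^\circ$ of $e_1$. But the optimality conditions give $\langle U,v\rangle\ge\lambda\|v\|$, which forces the angle between $v$ and $(U_1,U_2)$ to be at most $\pi/(2n)$. This is a contradiction. Hence the error is at least $\delta^2/4=a/80$. ∎

**Proof of Corollary 1.** Since $\log p=o(n)$, Assumption 1 holds with probability tending to one. Theorem 1(a), applied given $X$, yields $\|\hat f-f\|^2=O_p(r_n)$. Because $r_n\log p\to0$, it also yields $\sharp(\hat J)<m:=\lfloor n/(100\log p)\rfloor$ with probability tending to one.

Condition on $\beta$ and let $\mathbf x\sim N(0,\Sigma)$. For each $J$ with $\sharp(J)<m$, the variables $\mathbf x'\beta$ and $x_j$, $j\in J$, span a Gaussian space of dimension at most $m$. Apply the singular value bound in an orthonormal basis of this space, with $t=0.4\sqrt n$. With probability at least $1-e^{-0.08n}$, the population norm on the space is at most twice the sample norm.

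There are at most $p^m\le e^{0.01n}$ such sets. Therefore
$$
(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\le4\|\hat f-f\|^2
$$
with probability tending to one. ∎
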